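\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\Hh}{\mathbb H}
\newcommand{\D}{\mathcal D}
\newcommand{\jj}{\mathbf j}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rsvs}{\mathcal R_{\mathrm{svs}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{DistFlow and Load Recovery Dynamics: Voltage Thresholds,\\
Oscillatory Instability, and Hardness in Radial Feeders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
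\maketitle

\begin{abstract}
Voltage stability regions of the DistFlow model are defined through power flow
Jacobians. Loads, however, attain constant power through recovery dynamics whose
time constants are rarely known. This paper asks when an operating point is
locally stable for all time constants. We consider radial feeders with a fixed
slack voltage, nonnegative active and reactive demands, and first-order
admittance recovery. Extending subtree voltage responses to complex
frequencies, we show that subtree voltage stability rules out aperiodic
instability, and rules out all instability at depth at most two. For any size
and depth, we prove stability for all time constants when every voltage exceeds
$0.75$ of the slack voltage. If the resistance-to-reactance ratio is uniform,
$1/\sqrt2$ suffices. This constant is sharp: for every lower level, some
statically stable lossless feeder with voltages above that level has a growing
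oscillation. Without a voltage bound, the static test already fails on a path
of four buses. On such paths, with several loads at the last bus, deciding
stability for all time constants is weakly coNP-hard. It follows that deciding
$D$-stability of a rational matrix is coNP-hard.
\end{abstract}

\section{Introduction}\label{sec:intro}

Voltage security of a distribution feeder is usually assessed with the DistFlow
equations~\cite{baran}. An operating point is declared stable if it can be
reached from the flat solution without meeting a singular
Jacobian~\cite{vancutsem,aolaritei}. Dai~\cite{dai} recently strengthened this
notion by requiring regularity of every compatible subtree. Inside the resulting
region $\Rsvs$, and under sign conditions that hold whenever all buses consume
power, voltages and losses respond monotonically to the slack voltage. The conic
relaxation of loss minimization at fixed demands is then exact; see
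also~\cite{gan}. The region contains all points that satisfy the current
condition of~\cite{wang,cui}.

These results are static. A physical load reacts to a voltage change as an
admittance and restores its power over time~\cite{hill,vancutsem}. Since the
operator does not know the time constants, a static test is a reliable guide
only if the points it accepts are stable for all of them. We call this property
\emph{robust stability}.

In decoupled reactive models, restoration dynamics are monotone, and static and
dynamic analysis agree~\cite{liuvu}. In richer models, oscillations are known to
arise from generator voltage regulators and from cascaded restoration
mechanisms~\cite{vancutsem,vournas}. The closest work is that of Nguyen and
Turitsyn~\cite{nguyen}. They formulate stability under unknown load time
constants, exhibit Hopf bifurcations ahead of the static limit, and give a
sufficient semidefinite test for a given system. Their formulation is closely
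related to matrix $D$-stability~\cite{arrow,kushel}, which can be expressed
through a real structured singular value~\cite{chen}. Recognizing $P$-matrices
is coNP-complete~\cite{coxson}, but we know of no earlier hardness proof for
$D$-stability. To our knowledge, three questions have remained open even for a
purely consuming radial feeder behind an ideal source:
\begin{itemize}
\item whether static stability implies robust stability;
\item whether some voltage level guarantees robust stability in every such
feeder;
\item whether robust stability has an exact test that runs in polynomial time.
\end{itemize}

We answer all three by following the root-voltage response of each subtree, the
central object of~\cite{dai}, to complex frequencies. For feeders with
nonnegative demands and first-order admittance recovery, the results are as
follows.
\begin{enumerate}[label=(\roman*)]
\item A point of $\Rsvs$ has no real unstable mode for any time constants. If
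the feeder has depth at most two, the point is robustly stable
(Proposition~\ref{prop:P} and Theorem~\ref{thm:depth}).
\item An operating point is robustly stable if all voltages exceed $0.75$ of the
slack voltage, or $1/\sqrt2$ of it under a uniform resistance-to-reactance ratio
(Theorem~\ref{thm:voltage}). Neither statement assumes static stability. The
second constant cannot be lowered even if static stability is assumed
(Theorem~\ref{thm:sharp}).
\item At depth three, a point of $\Rsvs$ can have a growing oscillation
(Theorem~\ref{thm:example}). Deciding robust stability of such points is weakly
coNP-hard when the last bus may carry several loads (Theorem~\ref{thm:hard}).
Thus, unless $\mathrm P=\mathrm{NP}$, no efficiently computable index
characterizes robust stability. The same reduction shows that matrix
$D$-stability is coNP-hard (Corollary~\ref{col:D}).
\end{enumerate}
Section~\ref{sec:model} sets up the model, and Section~\ref{sec:response}
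develops the subtree recursion. Section~\ref{sec:cert} proves the stability
certificates. Section~\ref{sec:unstable} constructs the unstable feeders and the
reduction. Section~\ref{sec:conclusion} states what remains open.

\section{Problem Formulation}\label{sec:model}

\subsection{Notations}
Two imaginary units occur. Phasors use $\jj$, and we identify
$w=w^p+\jj w^q$ with $(w^p,w^q)\in\R^2$. The closed first quadrant of this plane
is $\K$, and inequalities between phasors are componentwise. Frequencies use
$\ii$, so an oscillating perturbation of a phasor has its amplitude in $\C^2$.
The product $w\cdot v:=w^pv^p+w^qv^q$ is extended bilinearly to $\C^2$, and
$\|\cdot\|$ is the Hermitian norm. We write
\[
 \Hh:=\{\theta\in\C:\ |\theta-\tfrac12|\le\tfrac12,\ \im\theta\ge0\}.
\]
A $P$-matrix is a real matrix whose principal minors are positive. A real matrix
$A$ is \emph{$D$-stable} if, for every positive diagonal $D$, all eigenvalues of
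$DA$ have positive real part.

\subsection{DistFlow Equations}
The feeder is a tree with slack bus $0$ and further buses $1,\dots,n$. Branch
$j$ joins bus $j$ to its parent $\pi(j)$ and has impedance
$z_j=r_j+\jj x_j\in\K\setminus\{0\}$. We write $k\succeq j$ if $k$ is $j$ or a
descendant of $j$. The \emph{depth} is the largest number of branches on a path
from bus $0$.

Bus $j\ne0$ carries a finite, possibly empty, set $\D_j$ of loads. Load $a$ has
complex demand $d_a$. With receiving-end powers $S_j$, squared voltages $u_j$,
squared currents $\ell_j$, and $u_0=1$, the equations are
\begin{subequations}\label{eq:distflow}
\begin{align}
 S_j&=\sum_{a\in\D_j}d_a+\sum_{k:\pi(k)=j}(S_k+z_k\ell_k),\\
 u_{\pi(j)}&=u_j+2z_j\cdot S_j+|z_j|^2\ell_j,\\
 u_j\ell_j&=|S_j|^2.
\end{align}
\end{subequations}
An \emph{operating point} is a solution with all $u_j>0$. It is
\emph{consuming} if all $d_a\in\K$. A compatible subtree is a connected subtree
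in which the top bus acts as slack and the powers entering omitted branches are
counted as fixed demands. It is regular if the Jacobian of its equations with
respect to $(S,u,\ell)$ is nonsingular.

\begin{defi}[Static stability, {\cite[Def.~3.3]{dai}}]
An operating point is \emph{statically stable}, or lies in $\Rsvs$, if it is
joined to the flat solution by a path of operating points, with freely varying
bus demands, on which all compatible subtrees are regular.
\end{defi}

\subsection{Load Recovery and Robust Stability}
Load $a\in\D_j$ has a state $y_a>0$, draws the power $y_au_jd_a$, and recovers
according to
\begin{equation}\label{eq:dyn}
 \tau_a\dot y_a=1-y_au_j,\qquad \tau_a>0.
\end{equation}
This is the usual admittance recovery model~\cite{vancutsem,nguyen}. Separate
active and reactive time constants are represented by two loads, one with real
and one with imaginary demand.

Replace $d_a$ by $y_au_jd_a$ in~\eqref{eq:distflow} and put $Y_j:=S_j/u_j$. The
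network equations become
\begin{equation}\label{eq:adm}
 Y_j=\sum_{a\in\D_j}y_ad_a+\sum_{k:\pi(k)=j}\frac{Y_k}{1+\bar z_kY_k},
 \qquad u_{\pi(j)}=|1+\bar z_jY_j|^2u_j .
\end{equation}
Every operating point is an equilibrium, with $y_a=1/u_j$, and near it
\eqref{eq:adm} makes $(S,u,\ell)$ a smooth function of $y$. We call
$w_a:=d_a/u_j$ the \emph{admittance} of load $a$; it is the conjugate of the
circuit admittance. Any choice of $w_a\in\K$ determines a consuming operating
point: solve~\eqref{eq:adm} with $y_ad_a=w_a$ and set $d_a=w_au_j$. We specify
all examples in this way.

In the variables $\eta_a:=\delta y_a/y_a$, the linearization of~\eqref{eq:dyn} is
\begin{equation}\label{eq:lin}
 \diag(T)\,\dot\eta=-(I-G)\eta,\qquad
 T_a:=\frac{\tau_a}{u_j},\qquad
 G_{ab}:=-\frac{\partial\log u_j}{\partial\log y_b}\quad(a\in\D_j).
\end{equation}
From now on we refer to the $T_a$ as the time constants.

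\begin{defi}[Robust stability]
An operating point is \emph{robustly stable} if, for all positive time
constants, every eigenvalue of the system~\eqref{eq:lin} has negative real part.
Equivalently, $I-G$ is $D$-stable.
\end{defi}

\section{Regularity and Sensitivity at Complex Frequencies}\label{sec:response}

A mode of~\eqref{eq:lin} with exponent $s$, $\re s\ge0$, satisfies
\begin{equation}\label{eq:theta}
 \eta_a=-(1-\theta_a)\frac{\delta u_j}{u_j},\qquad
 \theta_a=\theta_a(s):=\frac{sT_a}{1+sT_a},\qquad a\in\D_j .
\end{equation}
The power drawn by load $a$ therefore changes by $\theta_aw_a\,\delta u_j$. The
value $\theta_a=0$ describes constant power and $\theta_a=1$ constant
admittance. By conjugate symmetry we may assume $\im s\ge0$, and then
$\theta_a\in\Hh$.

Call an arbitrary complex vector $\theta$ \emph{critical} if the linearization
of~\eqref{eq:distflow}, with $\delta d_a=\theta_aw_a\delta u_j$ and
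$\delta u_0=0$, has a nonzero solution. Since $\eta$ determines
$(\delta S,\delta u,\delta\ell)$ through~\eqref{eq:adm},
\begin{equation}\label{eq:critical}
 \theta\text{ is critical}\iff\det\bigl(I-\diag(1-\theta)G\bigr)=0 .
\end{equation}
In particular, $s$ with $\re s\ge0$ is an eigenvalue exactly when $\theta(s)$ is
critical.

\subsection{Subtree Responses}
Put $c_j:=2z_j+2|z_j|^2Y_j$. Working upward from the leaves, define
$\sigma_j,\hat\sigma_j\in\C^2$ and the \emph{pivot} $m_j\in\C$ by
\begin{subequations}\label{eq:rec}
\begin{align}
 \sigma_j&:=\sum_{a\in\D_j}\theta_aw_a+\sum_{k:\pi(k)=j}\hat\sigma_k,\\
 m_j&:=1-|z_j|^2|Y_j|^2+c_j\cdot\sigma_j,\\
 \hat\sigma_j&:=\frac{\sigma_j+(2Y_j\cdot\sigma_j-|Y_j|^2)\,z_j}{m_j}.
\end{align}
\end{subequations}
A superscript $0$ denotes the value at $\theta=0$.

\begin{lemm}[Pivots]\label{lem:pivot}
If no pivot vanishes, then $\theta$ is not critical. If $m_j=0$ and no pivot
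strictly below $j$ vanishes, then the linearized equations on the branches
$k\succeq j$ have a nonzero solution with $\delta u_{\pi(j)}=0$. In that case
$\theta$ is critical if $\pi(j)=0$.
\end{lemm}
\begin{proof}
The linearized current equation is
$\delta\ell_j=2Y_j\cdot\delta S_j-|Y_j|^2\delta u_j$. By induction from the
leaves, the other equations are then equivalent to
$\delta S_j=\sigma_j\delta u_j$ and $\delta u_{\pi(j)}=m_j\delta u_j$. When
$m_j\ne0$, they give $\delta(S_j+z_j\ell_j)=\hat\sigma_j\delta u_{\pi(j)}$,
which continues the induction. The first claim follows from $\delta u_0=0$. For
the second, take $\delta u_j=1$.
\end{proof}

\begin{lemm}[Static pivots]\label{lem:static}
A consuming operating point is statically stable if and only if $m_j^0>0$ for
all $j$. In that case $\sigma_j^0,\hat\sigma_j^0\in-\K$.
\end{lemm}
\begin{proof}
All static pivots equal $1$ at the flat solution. On a path with regular
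subtrees none can vanish, by Lemma~\ref{lem:pivot} and induction from the
leaves. Hence they stay positive.

Conversely, let all $m_j^0>0$, and note that $Y_j\in\K$. At $\theta=0$ the
recursion involves only $z$ and $Y$. By induction, $-\sigma_j^0$ and
$-\hat\sigma_j^0$ lie in $\K$. Moreover, they do not increase, and $m_j^0$ does
not decrease, when the $Y_k$ are reduced within $\K$ or child terms are deleted.
Now consider the operating points with branch admittances $tY_j$, $t\in[0,1]$,
with voltages given by the second equation in~\eqref{eq:adm} and bus demands
given by the balances. They join the flat solution to the given point. On this
path every compatible subtree has positive pivots and is therefore regular.
\end{proof}

\subsection{Monotonicity and Shallow Feeders}
At a statically stable consuming point, put $e_j:=\sigma_j-\sigma_j^0$ and
$\hat e_j:=\hat\sigma_j-\hat\sigma_j^0$. Subtracting the static recursion
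from~\eqref{eq:rec} gives
\begin{equation}\label{eq:excess}
 e_j=\sum_{a\in\D_j}\theta_aw_a+\sum_{k:\pi(k)=j}\hat e_k,\qquad
 m_j=m_j^0+c_j\cdot e_j,\qquad
 \hat e_j=\frac{L_je_j}{m_j},
\end{equation}
where $L_j:=I+2z_jY_j^\top-\hat\sigma_j^0c_j^\top$. By Lemma~\ref{lem:static},
all coefficients in~\eqref{eq:excess} are nonnegative.

\begin{prop}[No aperiodic instability]\label{prop:P}
At a statically stable consuming point, $I-G$ is a $P$-matrix, and
\eqref{eq:lin} has no eigenvalue in $[0,\infty)$ for any time constants. The
point is robustly stable if and only if no choice of time constants gives an
eigenvalue on the imaginary axis.
\end{prop}
\begin{proof}
If all $\theta_a\in[0,1]$, then~\eqref{eq:excess} gives $e_j\ge0$ and
$m_j\ge m_j^0>0$, so $\theta$ is not critical. This excludes eigenvalues in
$[0,\infty)$. The determinant in~\eqref{eq:critical} equals $1$ when all
$\theta_a=1$, so it is positive on the whole cube. Its values at the vertices
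are the principal minors of $I-G$.

By the Fisher--Fuller theorem~\cite{fisher}, a real matrix with positive leading
principal minors can be multiplied by a positive diagonal matrix so that all
eigenvalues become positive. Hence some choice of time constants is stable. The
last claim follows because the set of time constants is connected and
eigenvalues vary continuously.
\end{proof}

\begin{thm}[Depth at most two]\label{thm:depth}
In a feeder of depth at most two, every statically stable consuming point is
robustly stable.
\end{thm}
\begin{proof}
Let all $\theta_a\in\Hh$. At a leaf $k$, the entries of $e_k$ and $L_ke_k$ have
nonnegative real and imaginary parts. So does $m_k$, and $\re m_k>0$. Hence the
entries of $\hat e_k$ have nonnegative real part. At the parent $j\ne0$ of such
leaves, \eqref{eq:excess} gives $\re m_j\ge m_j^0>0$. No pivot vanishes, and
Lemma~\ref{lem:pivot} applies.
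\end{proof}

\section{Stability Certificates for Arbitrary Depth}\label{sec:cert}

\subsection{Current Certificate}
Let $Z_{jk}$ be the sum of the impedances common to the root paths of $j$ and
$k$, and put $g_k:=\sum_{a\in\D_k}|w_a|$. The next statement places no sign
restriction on the demands.

\begin{prop}[Current certificate]\label{prop:current}
An operating point is robustly stable if there is $\phi\in\R^n$ with positive
entries such that
\begin{equation}\label{eq:current}
 \phi_j>\sum_{k}|Z_{jk}|\,g_k\phi_k\qquad\text{for all }j .
\end{equation}
\end{prop}
\begin{proof}
Define voltage phasors by $V_0=1$ and $V_{\pi(j)}=(1+z_j\bar Y_j)V_j$. Load
$a\in\D_k$ draws the current $I_a=y_a\bar d_aV_k$, and
$V_j=1-\sum_kZ_{jk}\sum_{a\in\D_k}I_a$. Consider a mode with $\re s\ge0$. Since
$\delta u_k=2V_k\cdot\delta V_k$, equation~\eqref{eq:theta} gives
\[
 \delta I_a=\bar w_a(\delta V_k+\eta_aV_k)
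 =\bar w_a\bigl(I-2(1-\theta_a)n_kn_k^\top\bigr)\delta V_k,
 \qquad n_k:=V_k/|V_k|\in\R^2 .
\]
The matrix in parentheses is normal, with eigenvalues $1$ and $2\theta_a-1$, so
its norm is $1$. Multiplication by a phasor acts on $\C^2$ as a scaled rotation.
Therefore
\[
 \|\delta V_j\|\le\sum_k|Z_{jk}|\,g_k\|\delta V_k\| .
\]
At an index maximizing $\|\delta V_j\|/\phi_j$, this
contradicts~\eqref{eq:current} unless $\delta V=0$. Then $\eta=0$
by~\eqref{eq:theta}.
\end{proof}

\begin{rem}
With one load per bus and $\phi_j=\sqrt{u_j}$, condition~\eqref{eq:current} is
the nonsingularity condition of~\cite{wang,cui}, used in~\cite[Prop.~3.5]{dai}
to certify $\Rsvs$. The proof above is their diagonal dominance argument,
combined with the bound $|2\theta_a-1|\le1$. Their static condition is thus also
a dynamic one.
\end{rem}

\subsection{Voltage Certificate}
In a consuming feeder, a lower bound on the voltages already
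forces~\eqref{eq:current}.

\begin{thm}[Voltage thresholds]\label{thm:voltage}
A consuming operating point is robustly stable in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item All branches have the same impedance angle $\varphi\in[0,\pi/2]$, and
\[
 \min_j\sqrt{u_j}>\frac{\sqrt2}{1+\cos\varphi+\sin\varphi}.
\]
In particular, $\min_j\sqrt{u_j}>1/\sqrt2$ suffices for every $\varphi$.
\item The impedances are arbitrary, and $\min_j\sqrt{u_j}>3/4$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $1/\nu^*$ be the stated threshold, and fix $\underline V$ strictly between
$1/\nu^*$ and $\min_j\sqrt{u_j}$. Traverse branch $j$ from its receiving end to
its sending end by setting, for $t\in[0,1]$,
\[
 Y(t):=\frac{Y_j}{1+t\bar z_jY_j},\qquad
 \nu(t):=\frac{|1+t\bar z_jY_j|\sqrt{u_j}}{\underline V}.
\]
Then $Y(t)\in\K$, because it is a positive multiple of $S_j+tz_j\ell_j$. With a
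dot now denoting $d/dt$,
\begin{equation}\label{eq:flow}
 \dot Y=-\bar z_jY^2,\qquad \dot\nu=(z_j\cdot Y)\,\nu\ge0 .
\end{equation}
Hence $\nu$ stays in $(1,\nu^*)$ throughout the feeder. We shall find a locally
Lipschitz function $\Phi$ on $\K\times(1,\nu^*)$ such that
\begin{enumerate}[label=(\alph*)]
\item $\Phi(\cdot,\nu)$ is concave and positively homogeneous, and
$\Phi(Y,\nu)\ge|Y|$;
\item $\dot\Phi\ge|z_j|\Phi^2$ almost everywhere along each branch.
\end{enumerate}

Such a function proves the theorem. Let $M_j$ and $\hat M_j$ be its values at
$t=0$ and $t=1$ on branch $j$. By (a) it is superadditive, so~\eqref{eq:adm}
gives $M_j\ge g_j+\sum_{\pi(k)=j}\hat M_k$. Integrating (b) gives
\[
 |z_j|M_j<1,\qquad \frac{M_j}{1-|z_j|M_j}\le\hat M_j,
\]
both being trivial if $Y_j=0$. Put $\phi_0:=1$ and
$\phi_j:=\phi_{\pi(j)}/(1-|z_j|M_j)$. Then $M_j\phi_j\le\hat M_j\phi_{\pi(j)}$,
and induction from the leaves yields $\sum_{k\succeq j}g_k\phi_k\le M_j\phi_j$.
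Thus
\[
 \phi_j-\phi_{\pi(j)}=|z_j|M_j\phi_j\ge|z_j|\sum_{k\succeq j}g_k\phi_k .
\]
Summing along the root path gives $\phi_j\ge1+\sum_k|Z_{jk}|g_k\phi_k$, and
Proposition~\ref{prop:current} applies.

It remains to construct $\Phi$. A prime denotes $\nu\,d/d\nu$.

\emph{Case (i).} Write $Y=e^{\jj\varphi}(Y_\parallel+\jj Y_\perp)$, so that
$Y_\parallel\ge0$. Then $Y^p+Y^q=\alpha Y_\perp+\beta_0Y_\parallel$, where
$\alpha:=\cos\varphi-\sin\varphi$ and $\beta_0:=\cos\varphi+\sin\varphi$. Define
$\beta(\nu)>\beta_0$ by
\[
 \nu^2=\frac{(1+\beta_0)^2}{2}\,\frac{\alpha^2+\beta^2}{(1+\beta)^2}.
\]
Since $\alpha^2\le1\le\beta_0$ and $\alpha^2+\beta_0^2=2$, the right side
increases from $1$ to $(\nu^*)^2$ as $\beta$ runs over $(\beta_0,\infty)$.
Differentiation gives $\beta'=(1+\beta)(\alpha^2+\beta^2)/(\beta-\alpha^2)$.

The function $\Phi:=\alpha Y_\perp+\beta Y_\parallel\ge Y^p+Y^q$ satisfies (a).
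By~\eqref{eq:flow},
\begin{align*}
 \frac{\dot\Phi}{|z_j|}-\Phi^2
 &=\beta'Y_\parallel^2-2\alpha Y_\perp Y_\parallel
   +\beta(Y_\perp^2-Y_\parallel^2)-\Phi^2\\
 &=\frac{\bigl((\beta-\alpha^2)Y_\perp-\alpha(1+\beta)Y_\parallel\bigr)^2}
        {\beta-\alpha^2}\ge0 .
\end{align*}

\emph{Case (ii).} Write $\nu=1+\chi^2/3$ with $\chi\in(0,1)$, and set
\begin{equation}\label{eq:Phi}
 \alpha:=\frac{\nu}{2-\nu},\qquad \beta:=\frac{\nu}{1-\chi},\qquad
 \Phi:=\min\{\alpha Y^p+\beta Y^q,\ \beta Y^p+\alpha Y^q\}.
\end{equation}
Since $\beta\ge\alpha\ge1$, property (a) holds. Property (b) is verified in
Appendix~\ref{app:Phi}.
\end{proof}

\section{Instability Inside the Subtree Voltage Stability Region}
\label{sec:unstable}

A slow load draws more power when its voltage rises, which is a negative
feedback on the upstream voltages. Each branch close to its own transfer limit
adds a phase lag to this loop. Three such lags can destabilize it.

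\subsection{A Four-Bus Path}
Consider the path $0$--$1$--$2$--$3$. Its parameters are a small $\eps>0$, a
number $\gamma\in(0,1)$, and positive \emph{shares} $\rho_1,\dots,\rho_N$ with
sum $1$.
\begin{center}
\begin{tabular}{ccl}
\toprule
$j$ & $z_j$ & admittances of the loads at bus $j$\\
\midrule
$1$ & $\jj$ & $\jj\,(1-\tfrac52\gamma\eps^4)$\\[2pt]
$2$ & $\eps^{-3}$ & $\eps^3(1-\eps)$\\[2pt]
$3$ & $\eps^{-5}$ & $\tfrac{11}{25}\eps^5$, \ and \
$\jj\,\tfrac{18}{25}\rho_i\eps^5$ for $i=1,\dots,N$\\
\bottomrule
\end{tabular}
\end{center}
Let $\theta_j$ belong to the first listed load at bus $j$. Let $\theta_i'$
belong to the $i$th reactive load at bus $3$, and put
$\vartheta:=\sum_i\rho_i\theta_i'$. If all $\theta_a\in\Hh$, then
$\vartheta\in\Hh$. Define
\begin{equation}\label{eq:XW}
 X:=\frac{\eps}{\eps+2\theta_2},\qquad
 W:=\frac{\vartheta}{1+\frac{22}5\theta_3+\frac{18}5\vartheta}.
\end{equation}
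Note that $\bar X\in\Hh$ and $|W|\le1$.

\begin{lemm}[Root pivot]\label{lem:root}
For sufficiently small $\eps$ and all $\theta_a\in\Hh$, the pivots $m_2$ and
$m_3$ have positive real part, and
\begin{equation}\label{eq:root}
 m_1=\kappa\theta_1+5\eps^4\bigl(\gamma+XW+O(\eps)\bigr).
\end{equation}
Here $\kappa\in[3,5]$ does not depend on $\theta$, and the remainder does not
depend on $\theta_1$. The threshold on $\eps$ and the implied constant are
absolute.
\end{lemm}
\begin{proof}
Substitution in~\eqref{eq:rec} gives
\[
 m_3=\tfrac{36}{125}\bigl(1+\tfrac{22}5\theta_3+\tfrac{18}5\vartheta\bigr),
 \qquad \hat\sigma_3^p=O(\eps^5),\qquad \hat\sigma_3^q=\tfrac52\eps^5W .
\]
Next, $z_2Y_2=(1-\eps,0)+O(\eps^2)$ and
$z_2\sigma_2=((1-\eps)\theta_2,0)+O(\eps^2)$. Since
$|\eps+2\theta_2|\ge\max\{\eps,2|\theta_2|\}$,
\[
 m_2=(2-\eps)\bigl(\eps+2(1-\eps)\theta_2\bigr)+O(\eps^2)
    =2(\eps+2\theta_2)\bigl(1+O(\eps)\bigr).
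\]
It follows that $\hat\sigma_2^p=O(\eps^2)$ and
$\hat\sigma_2^q=\hat\sigma_3^q/m_2=\frac54\eps^4XW+O(\eps^5)$.

Finally, with $b:=1-\frac52\gamma\eps^4$, equation~\eqref{eq:adm} gives
$Y_1^p=O(\eps^3)$ and $Y_1^q=b+O(\eps^5)$. Inserting these estimates in
\[
 m_1=1-|Y_1|^2+2Y_1^p\hat\sigma_2^p+2(1+Y_1^q)(b\theta_1+\hat\sigma_2^q)
\]
proves~\eqref{eq:root} with $\kappa=2b(1+Y_1^q)$.
\end{proof}

The root pivot can vanish only if $-\re(XW)$ reaches $\gamma$, up to the
remainder. The next lemma determines how large this quantity can be. Its proof
is in Appendix~\ref{app:F}.

\begin{lemm}[Worst response]\label{lem:F}
Let
\[
 F(\rho):=\frac{605\,\rho}{72(5+18\rho)(3+2\rho)(8+9\rho)} .
\]
On $[0,1]$, the maximum of $F$ is $\gamma^*:=5/792$, attained only at
$\rho=1/3$. For all $\bar X,\theta_3,\vartheta\in\Hh$, with $W$ as
in~\eqref{eq:XW},
\[
 -\re(XW)\le F(|\vartheta|),
\]
and the inequality is strict if $\vartheta$ is not real. For each
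$\vartheta\in(0,1]$, equality holds at some $X=1/(1+\ii\omega^*)$ and
$\theta_3=\ii T_3/(1+\ii T_3)$ with $\omega^*,T_3>0$. At that point, $W$ lies in
the open fourth quadrant.
\end{lemm}

\begin{prop}\label{prop:osc}
There is an absolute constant $C_0$ such that the following holds whenever
$0<\Delta\le\gamma$ and $\eps\le\Delta/C_0$. The operating point is statically
stable. If some subset of the shares has sum $\rho\in\{1/3,1\}$, and
$\gamma\le F(\rho)-\Delta$, then for some time constants \eqref{eq:lin} has an
eigenvalue with positive real part.
\end{prop}
\begin{proof}
At $\theta=0$ we have $W=0$, so Lemmas~\ref{lem:root} and~\ref{lem:static} give
static stability.

Take $s=\ii$. Give large time constants to the reactive loads at bus $3$ that
belong to the subset, and small ones to the rest, so that
$|\vartheta-\rho|\le\eps$. Let $T_3$, $\omega^*$ and $W^*$ be the values at
which equality holds in Lemma~\ref{lem:F} for $\vartheta=\rho$. For
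$T_2=\eps\omega/2$ with $0<\omega\le\omega^*$, we have
$X=1/(1+\ii\omega)+O(\eps)$. Hence $m_1=\kappa(\theta_1-\Theta)$, where
\[
 \Theta=-\frac{5\eps^4}{\kappa}
 \Bigl(\gamma+\frac{W^*}{1+\ii\omega}+O(\eps)\Bigr)
\]
does not depend on $T_1$.

Fix $\omega_0\in(0,\omega^*)$, depending only on $\rho$, with
$\re\bigl(W^*/(1+\ii\omega_0)\bigr)>0$. On $[\omega_0,\omega^*]$, the imaginary
part of $W^*/(1+\ii\omega)$ is negative and bounded away from zero. For large
$C_0$ we therefore have $\im\Theta>0$ on this interval, and $\re\Theta<0$ at
$\omega_0$. At $\omega^*$, we have $\re\Theta\ge\eps^4\Delta/2$, which exceeds
$|\Theta|^2=O(\eps^8)$.

Consequently, $\arg\bigl(\Theta/(1-\Theta)\bigr)\in(0,\pi)$ is greater than
$\pi/2$ at $\omega_0$ and less than $\pi/2$ at $\omega^*$. Now move $s$ slightly
into the open right half-plane. By continuity and the intermediate value
theorem, some $\omega$ gives $\arg\bigl(\Theta/(1-\Theta)\bigr)=\arg s$. Then
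$T_1:=\Theta/\bigl(s(1-\Theta)\bigr)$ is positive and $\theta_1(s)=\Theta$. Thus
$m_1=0$, and $s$ is an eigenvalue by Lemma~\ref{lem:pivot}.
\end{proof}

\begin{thm}[Oscillation before collapse]\label{thm:example}
There is a path of four buses, with all $r_j,x_j>0$ and at most one active and
one reactive load per bus, that has a statically stable consuming operating
point with the following property. For some time constants, \eqref{eq:lin} has a
nonreal eigenvalue with positive real part.
\end{thm}
\begin{proof}
Apply Proposition~\ref{prop:osc} with $N=1$, $\rho=1$ and
$\gamma=\Delta=F(1)/2$. Positivity of the static pivots and the existence of an
unstable eigenvalue are open conditions. We may therefore perturb the impedances
into the interior of $\K$, keeping the admittances fixed. The eigenvalue is
nonreal by Proposition~\ref{prop:P}.
\end{proof}

\begin{rem}
The flows at this point are nonnegative, so it satisfies both sign conditions
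of~\cite{dai}. The conic relaxation of loss minimization is exact
there~\cite[Thm.~4.8]{dai}. The point also lies strictly before the nose of its
loading curve. Indeed, by Lemma~\ref{lem:static} and its proof, raising $u_0$ at
fixed demands raises every $u_j$, does not increase any $S_j$ or $Y_j$, and does
not decrease any static pivot. By homogeneity, this is the same as scaling all
demands toward zero. None of these static properties detects the oscillation.
\end{rem}

\subsection{Hardness of Robust Stability}
On the imaginary axis, each $\theta_i'$ lies on the semicircle bounding $\Hh$.
Their weighted average can approach the worst value $\vartheta=1/3$ only if the
slow loads have total share $1/3$. This is a subset sum condition.

\begin{thm}[Hardness]\label{thm:hard}
It is coNP-hard to decide whether an operating point with rational data is
robustly stable. This holds even for statically stable consuming points on a
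path of four buses, with any number of loads allowed at the last bus.
\end{thm}
\begin{proof}
The function $h:=\gamma^*+\re(XW)$ is continuous and semialgebraic on the
compact set $\{\bar X,\theta_3,\vartheta\in\Hh\}$. By Lemma~\ref{lem:F}, it is
nonnegative and vanishes only where $\vartheta=1/3$. The \L ojasiewicz
inequality~\cite[Cor.~2.6.7]{bcr} states that continuous semialgebraic functions
$f,h$ on a compact semialgebraic set with $h^{-1}(0)\subseteq f^{-1}(0)$ satisfy
$|f|^L\le C|h|$ for some $L,C$. Hence there are absolute integers $L\ge1$ and
$C\ge792$ with
\begin{equation}\label{eq:loj}
 |\vartheta-\tfrac13|^L\le C\,h .
\end{equation}

We reduce from the NP-complete problem \textsc{Partition}~\cite{garey}: given
positive integers with sum $2B$, decide whether a subset has sum $B$. Append the
integers $2B$ and $5B$. The new total is $9B$, and a subset has sum $3B$ exactly
when the original instance is solvable. Divide all integers by $9B$ to obtain
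the shares, and set
\[
 \Delta:=\frac1{2C(27B)^L},\qquad \gamma:=\gamma^*-\Delta,\qquad
 \eps:=\frac{\Delta}{C_1}.
\]
Here $C_1\ge C_0$ is an absolute integer so large that the remainder
in~\eqref{eq:root} has modulus at most $\Delta/2$. The impedances, the demands
and the operating point are rational and computable in polynomial time. By
Proposition~\ref{prop:osc}, the point is statically stable, and it is not
robustly stable if the instance is solvable.

Suppose the instance is not solvable. Then every subset sum of the shares is at
distance at least $1/(9B)$ from $1/3$. Take any time constants and any
$s=\ii\omega$ with $\omega\ge0$. On the semicircle,
$|\theta|^2+|1-\theta|^2=1$ and $|\theta|\,|1-\theta|=\im\theta$. Each
$\theta_i'$ is therefore within $\sqrt2\,\im\theta_i'$ of $0$ or $1$, so
$\vartheta$ is within $\sqrt2\,\im\vartheta$ of a subset sum. It follows that
\[
 \frac1{9B}\le|\vartheta-\tfrac13|+\sqrt2\,\im\vartheta\le3|\vartheta-\tfrac13| .
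\]
By~\eqref{eq:loj}, $h\ge2\Delta$, that is, $\gamma+\re(XW)\ge\Delta$.
Lemma~\ref{lem:root} now shows that all three pivots have positive real part.
No eigenvalue lies on the imaginary axis, and the point is robustly stable by
Proposition~\ref{prop:P}.
\end{proof}

\begin{col}[$D$-stability]\label{col:D}
Deciding whether a rational matrix is $D$-stable is coNP-hard, even for
$P$-matrices of the form $I-G$ with $\operatorname{rank}G\le3$.
\end{col}
\begin{proof}
In the reduction, $G$ is rational and is computed in polynomial time by
differentiating~\eqref{eq:adm}. Loads at the same bus give equal rows of $G$,
and $I-G$ is a $P$-matrix by Proposition~\ref{prop:P}.
\end{proof}
Both statements rely on the binary encoding of the data. They establish hardness
in the weak sense only.

\subsection{Sharpness of the Voltage Threshold}
The four-bus path operates at very low voltages. A deeper feeder produces the
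same effect at voltages arbitrarily close to the threshold of
Theorem~\ref{thm:voltage}(i).

\begin{thm}[Sharpness]\label{thm:sharp}
For every $c<1/\sqrt2$, there is a feeder with all $r_j=0$ and at most one load
per bus, each with positive real demand, that has a statically stable operating
point with the following properties. It satisfies $\min_j\sqrt{u_j}>c$, and for
some time constants \eqref{eq:lin} has a nonreal eigenvalue with positive real
part.
\end{thm}
\begin{proof}
All branches below are purely reactive. Call a feeder with given time constants
\emph{admissible} if its pivots are positive at $s=0$ and nonzero at $s=\ii$.
Its \emph{response} is $E(s):=\sum_{\pi(k)=0}\hat e_k(s)$. Its $\eps$-copy has
all admittances multiplied by $\eps$ and all impedances divided by $\eps$. The
copy has the same pivots and voltage ratios, and its response is $\eps E$. We
attach a feeder to a bus by identifying its slack with that bus.

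\emph{Step 1: lag elements.} For $k,T>0$ and small $\mu>0$, take a leaf branch
with reactance $1/(2k\mu)$. Give it one load, with admittance $2k\mu(1-\mu)$ and
time constant $\mu T$. By~\eqref{eq:rec}, its pivot is $2\mu(1+sT)+O(\mu^2)$,
and as $\mu\to0$,
\[
 \hat\sigma(s)\to\Bigl(0,\,-\frac{k}{1+sT}\Bigr),
\]
uniformly on compact subsets of $\{\re s\ge0\}$. The admittance presented to the
parent tends to $0$, and the ratio of squared voltages across the branch tends
to $1/2$. We call this limit a lag element with gain $k$ and time constant $T$.
We compute with three such limits, scaling their gains by $\eps$ in
$\eps$-copies, and replace them by actual branches at the end.

\emph{Step 2: an active response in the third quadrant.} Take two branches in
series, with $x_1=1$ and $x_2$ large. At bus $j=1,2$, attach a lag element with
gain $9/(20x_j)$ and time constant $1/3$. Here $Y_1=Y_2=0$, so
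\[
 m_2(s)=1-\frac{9/10}{1+s/3},\qquad m_1(s)=m_2(s)+O(1/x_2).
\]
We have $m_2(0)=1/10$ and $m_2(\ii)=(19+27\ii)/100$. For large $x_2$, both
pivots are thus positive at $0$ and have argument in $(\pi/4,\pi/2)$ at $\ii$.

These properties persist when a load of small admittance $g>0$ is added at
bus~$2$. Since there is no resistance, $E^p=g\theta/(m_1m_2)$, where $\theta$
belongs to the new load. Choose its time constant large. Then $E^p(\ii)$ lies in
the open third quadrant. The voltages $u_1,u_2$ can be made arbitrarily close
to~$1$.

\emph{Step 3: transfer to the reactive response.} Given an admissible feeder and
$\alpha\in(0,1)$, take a new root branch with impedance $\jj$. At its receiving
bus, place the $\eps$-copy of the feeder and a load with admittance $\alpha$ and
time constant $\eps^2$. As $\eps\to0$, the new pivot tends to $1-\alpha^2$ at
both $0$ and $\ii$, and the squared voltage ratio tends to $1/(1+\alpha^2)$.
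By~\eqref{eq:excess}, at $s=\ii$,
\[
 \frac{1-\alpha^2}{\eps}\,E_{\mathrm{new}}\to
 \Bigl(E^p,\ \frac{2\alpha E^p+(1+\alpha^2)E^q}{1-\alpha^2}\Bigr).
\]
In the limit, the argument of $E^p$ is unchanged, and $E^q/E^p+1/\alpha$ is
multiplied by $(1+\alpha^2)/(1-\alpha^2)$.

Apply this limiting operation $J$ times, with $\alpha=J^{-2/3}$, to the feeder
of Step~2. As $J\to\infty$, the final ratio $E^q/E^p$ is $(2+o(1))J^{1/3}$,
while $(1+\alpha^2)^{-J}\to1$. Fix a large $J$, and then take the $J$ scale
factors small. We obtain an admissible feeder with $E^q(\ii)$ in the open third
quadrant. All its voltages outside the lag elements are as close to $1$ as
desired.

\emph{Step 4: closing the loop.} By continuity, there are $s_0$ near $\ii$, with
$\re s_0>0$, and real numbers $\gamma,\tau>0$ such that
\[
 \gamma+\tau s_0+E^q(s_0)=0
\]
and no pivot vanishes near $s_0$. Take one more root branch with impedance
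$\jj$, and label it $1$. At its receiving bus, attach the $\eps$-copy of the
feeder and a lag element with gain $k$ and time constant $2\eps\tau$. The root
pivot is
\[
 m_1(s)=m^*-\frac{c_1^q\,k}{1+2\eps\tau s}+\eps\,c_1\cdot E(s),
\]
where $m^*=1+O(\eps)$ and $c_1=(0,2)+O(\eps)$ are real and do not depend on $s$
or $k$. Choose $k>0$ so that $m^*-c_1^qk=2\eps\gamma$. Then $m_1(0)>0$, and
\[
 \frac{m_1(s)}{2\eps}\to\gamma+\tau s+E^q(s)
\]
uniformly near $s_0$. The limit is a rational function that vanishes at $s_0$
and equals $\gamma$ at $0$. By Hurwitz's theorem, for small $\eps$ the pivot
$m_1$ has a nonreal zero with positive real part.

Finally, replace the three lag elements by the branches of Step~1. For small
$\mu$, the zero persists, again by Hurwitz's theorem. The other pivots stay
nonzero near it, and all static pivots are positive.
Lemmas~\ref{lem:pivot} and~\ref{lem:static} give an unstable eigenvalue at a
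statically stable point. The squared voltages are arbitrarily close to $1/2$ at
the three leaves and to $1$ elsewhere.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For consuming radial feeders with first-order admittance recovery, subtree
voltage stability excludes aperiodic instability. It implies robust stability up
to depth two, and no further. At depth three, Theorem~\ref{thm:hard} shows that
an exact test is weakly coNP-hard when a bus may carry many loads. The unstable
feeders built here have widely separated scales and lie close to collapse.
Theorem~\ref{thm:voltage} shows that depressed voltages are unavoidable in any
such example: above $0.75$ of the slack voltage, the time constants cannot
destabilize the operating point.

Several questions are left open. The best voltage threshold valid for every
uniform resistance-to-reactance ratio is exactly $1/\sqrt2$. For arbitrary
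ratios, we have shown only that it lies between $1/\sqrt2$ and $3/4$. All our
stability statements are local, and we have not analyzed the nonlinear motion
that follows the instability. We do not know whether the hardness is strong.
Apart from Proposition~\ref{prop:current}, the results do not cover generation
at the non-slack buses.

\appendix
\section{Proofs}

\subsection{Property (b) in Theorem~\ref{thm:voltage}(ii)}\label{app:Phi}
From~\eqref{eq:Phi},
\[
 \alpha'=\alpha+\alpha^2,\qquad \beta'=\beta+\frac{3}{2\chi}\beta^2 .
\]
Along a branch, $\Phi$ is the minimum of two smooth functions. Almost
everywhere, its derivative is that of a function attaining the minimum.
Equations~\eqref{eq:flow} are invariant under exchanging $Y^p$ with $Y^q$ and
$r_j$ with $x_j$, and both sides of (b) are homogeneous of degree two in $Y$. We
may therefore take $Y=(1,\xi)$ with $\xi\in[0,1]$, and $\Phi=\alpha+\beta\xi$.
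Then
\[
 \dot\Phi-(r_j+x_j)\Phi^2=r_j\mathcal A(\xi)+x_j\mathcal B(\xi),
\]
where
\begin{align*}
 \mathcal A(\xi)&:=\alpha'+\beta'\xi-\alpha(1-\xi^2)-2\beta\xi
                  -(\alpha+\beta\xi)^2,\\
 \mathcal B(\xi)&:=\xi(\alpha'+\beta'\xi)-2\alpha\xi+\beta(1-\xi^2)
                  -(\alpha+\beta\xi)^2 .
\end{align*}
Since $r_j+x_j\ge|z_j|$, it suffices to show that $\mathcal A$ and $\mathcal B$
are nonnegative on $[0,1]$.

Put $\lambda:=2\chi/3$. Using $\alpha'\ge2\alpha$ and the Cauchy--Schwarz
inequality,
\[
 \mathcal B(\xi)\ge\beta+\frac{\beta^2\xi^2}{\lambda}-(\alpha+\beta\xi)^2
 \ge\beta-\frac{\alpha^2}{1-\lambda}.
\]
The last expression has the sign of
\[
 (1-\lambda)(2-\nu)^2-\nu(1-\chi)
 =\frac{\chi}{27}\bigl(9-27\chi+21\chi^2+\chi^3(3-2\chi)\bigr).
\]
This is positive because $9-27\chi+21\chi^2$ has negative discriminant.

The quadratic $\mathcal A$ is concave, since $\alpha\le\beta^2$, and
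$\mathcal A(0)=0$. It remains to check $\xi=1$. Put $b:=1-\chi$ and
$k:=\alpha/\beta=b/(2-\nu)$. Then $k\le\min\{1,3b/2\}$ and $1/\beta\le b$, so
\[
 \frac{\mathcal A(1)}{\beta^2}=\frac3{2\chi}-1-2k-\frac{1-k}{\beta}
 \ge\frac3{2\chi}-1-4b+\frac32b^2 .
\]
With $1/\chi\ge1+b+b^2+b^3$, we conclude that
\[
 \frac{2\mathcal A(1)}{\beta^2}\ge1-5b+6b^2+3b^3
 =(1-3b)^2+b(1-3b+3b^2)>0 .
\]
This proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:F}}\label{app:F}
The function $1/F$ is a cubic with positive coefficients divided by $\rho$, so
it is strictly convex for $\rho>0$. At $\rho=1/3$, the derivative of $\log F$ is
$3-\frac{18}{11}-\frac6{11}-\frac9{11}=0$. Since $F(1/3)=5/792$, the first claim
follows.

The inequality is trivial for $\vartheta=0$, so let $\rho:=|\vartheta|>0$. The
numerator and denominator of $W$ lie in the first quadrant, so $\re W\ge0$. The
number $X$ lies in the closed fourth quadrant. If $\im W\ge0$, then
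$-\re(XW)\le0<F(\rho)$.

Assume now that $\im W<0$, and write
\[
 W=\frac{\rho}{\frac{18}5\rho+\zeta},\qquad
 \zeta:=\bigl(1+\tfrac{22}5\theta_3\bigr)\frac{\rho}{\vartheta}.
\]
Then $\im\zeta>0$. The point $1+\frac{22}5\theta_3$ lies in the upper half of
the disc with diameter $[1,\frac{27}5]$, and $\zeta$ is obtained by rotating it
about the origin toward the positive real axis. Hence $\zeta$ lies in the same
disc, and in its interior if $\vartheta$ is not real. Accordingly, $W$ lies in
the disc with diameter $[a,b]$, or in its interior, where
\[
 a:=\frac{5\rho}{27+18\rho},\qquad b:=\frac{5\rho}{5+18\rho}.
\]
This means that $|W|^2+ab\le(a+b)\re W$, with strict inequality for nonreal
$\vartheta$. Since $|X-\frac12|\le\frac12$,
\[
 -\re(XW)\le\frac{|W|-\re W}2
 \le\frac12\Bigl(|W|-\frac{|W|^2+ab}{a+b}\Bigr)
 \le\frac{(b-a)^2}{8(a+b)}=F(\rho).
\]

For equality, let $\vartheta=\rho$. As $T_3$ runs over $(0,\infty)$, the point
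$W$ traces the open lower semicircle with diameter $[a,b]$. Choose $T_3$ so that
$|W|=(a+b)/2$, and take $X=\frac12-\bar W/(2|W|)$. All three inequalities are
then equalities. This $X$ lies on the open lower semicircle with diameter
$[0,1]$, so it equals $1/(1+\ii\omega^*)$ for some $\omega^*>0$. \qed

\end{document}
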